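# Lower Bounds for Bisimulation Metrics on Independent Markov Chains

Claude

*Autonomous unpublished manuscript*

# Abstract

Ferns's thesis introduced bisimulation metrics for Markov decision processes (MDPs) and asked for versions that exploit a factored representation. We show that these metrics are hard to approximate even when there is one action, the state consists of $k$ explicitly given Markov chains that never interact, and the reward is the average of their rewards. The value of a state of such a model is computable in polynomial time.

For every metric in Ferns's family whose underlying function is Lipschitz, approximating one distance within a factor $2^{N^{1/5}}$ is PSPACE-hard, where $N$ is the input length. For the discounted metric with the discount given in binary, a gap version of the problem is EXPTIME-complete.

We also find the optimal exponent for the additive error of the discounted metric. Comparing expected rewards gives error $k^{-1/2}$ in time polynomial in $N$ and the effective horizon. For every fixed $\varepsilon>0$, achieving error $k^{-1/2-\varepsilon}$ is PSPACE-hard, even for horizons of at most $k^{\varepsilon}$.

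# Chapter 1. Introduction

Here are two situations in which one might compare the states of a large system.

- *Fleet maintenance.* Each of $k$ machines wears out and is repaired on its own, under a fixed service rule. The operator is paid for the average output and would like to treat similar fleet conditions as one.
- *Subscriber revenue.* Each of $k$ customers moves independently between service plans. An analyst asks whether two customer bases will produce similar streams of revenue.

Both systems have exponentially many states, yet both are easy to evaluate. One computes a value for each machine or customer and takes the average.

The bisimulation metrics of Ferns [8] are designed for such comparisons, but his algorithm works on the full state space. Section 5.3 of [8] asks for an easily computed replacement for its Kantorovich step, and for metrics that use the structure of a factored MDP. Independent components with additive rewards would seem the most favourable case for both requests. We call such models *decoupled*.

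In this work we determine how closely the metrics can be approximated on decoupled models. For relative error, even an exponentially large factor is out of reach. For additive error, the law of large numbers gives accuracy $k^{-1/2}$, and the exponent cannot be improved unless P = PSPACE. This second lower bound uses a horizon that grows as an arbitrarily small power of $k$.

The obstacle to proving such results is that a decoupled model has no means of computing a function of several components, apart from averaging their rewards. In our constructions the computation is carried out by the transportation plans that define the metric, and the average reward is used to check it.

## 1.1 Outline

- In chapter 2 we recall the metrics and define decoupled MDPs.
- In chapter 3 we prove the lower bounds for relative error, using an interactive proof whose verifier tests only parities.
- In chapter 4 we establish the exponent $1/2$ for additive error.
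- In chapter 5 we summarize the results and discuss related and future work.

# Chapter 2. Background

## 2.1 Bisimulation Metrics

All our MDPs have one action, which we omit. An MDP thus consists of a finite set $S$, transition distributions $P_s$, and rewards $r(s)\in[0,1]$. For a pseudometric $m$ on $S$, the *Kantorovich distance* $m(P,Q)$ is the minimum of $E\,m(X,Y)$ over all couplings of $X\sim P$ and $Y\sim Q$.

**Definition 2.1.1.** An *underlying function* is a map $\phi:[0,1]^2\to[0,1]$ such that

1. $\phi(\vec x)=0$ iff $\vec x=\vec 0$;
2. $\vec z\le\vec x+\vec y$ implies $\phi(\vec z)\le\phi(\vec x)+\phi(\vec y)$.

It is *Lipschitz* if $\phi(x,y)\le L(x+y)$ for some constant $L\ge1$.

By theorem 3.1.6 of [8], there is a pointwise least 1-bounded pseudometric $m^\phi$ satisfying
$$m^\phi(s,t)=\phi\big(|r(s)-r(t)|,\ m^\phi(P_s,P_t)\big), \tag{2.1}$$
and it vanishes exactly on the bisimilar pairs.

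The main example is $\phi(x,y)=c_Rx+c_Ty$, where $c_R,c_T\in(0,1)$ and $c_R+c_T\le1$. This gives the *RL metric* $m=m^{c_R,c_T}$. Its defining map is a monotone contraction, so its fixed point is unique. We call $H=1/(1-c_T)$ the *horizon*. For discount factors at most $c_T$, the quantity $m(s,t)/c_R$ bounds the difference between the values of $s$ and $t$ [8, theorem 3.2.1].

Every member of the family dominates an RL metric.

**Lemma 2.1.2.** *Let $\phi$ be an underlying function and $c=\frac14\min\{\phi(1,0),\phi(0,1)\}$. Then $m^\phi\ge m^{c,c}$.*

*Proof.* For $x\in(0,1]$, repeated use of property 2 gives $\phi(1,0)\le\lceil1/x\rceil\phi(x,0)\le(2/x)\phi(x,0)$. The same holds in the second coordinate. Properties 1 and 2 make $\phi$ monotone, so
$$\phi(x,y)\ge\tfrac12\big(\phi(x,0)+\phi(0,y)\big)\ge c(x+y).$$
If $F$ is the contraction defining $m^{c,c}$, it follows that $m^\phi\ge F(m^\phi)\ge F^2(m^\phi)\ge\cdots$. This sequence converges to $m^{c,c}$. □

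## 2.2 Coupled Runs

A *coupled run* from $(s,t)$ is a process $(X_j,Y_j)_{j\ge0}$ starting at $(s,t)$ with the following property. Given the past of both coordinates, $X_{j+1}$ has law $P_{X_j}$ and $Y_{j+1}$ has law $P_{Y_j}$. Each coordinate on its own is then a run of the MDP. The next characterization is well known; see [5, 9].

**Lemma 2.2.1.** *With the minimum taken over coupled runs from $(s,t)$,*
$$m(s,t)=\min\ c_R\sum_{j\ge0}c_T^{\,j}\,E|r(X_j)-r(Y_j)|.$$

*Proof.* Every coupled run satisfies
$$m(P_{X_j},P_{Y_j})\le E\,[\,m(X_{j+1},Y_{j+1})\mid\text{past}\,], \tag{2.2}$$
with equality if each step uses an optimal coupling. Substitute this into (2.1) repeatedly. The remainder after $j$ substitutions is at most $c_T^{\,j}$. □

Inequality (2.2) holds for any pseudometric, and in particular for $m^\phi$.

## 2.3 Decoupled MDPs

**Definition 2.3.1.** The *decoupled MDP* with components $(S_i,P_i,r_i)$, $1\le i\le k$, has state space $S_1\times\dots\times S_k$ and
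$$P_s(s')=\prod_{i=1}^kP_i(s_i,s_i'),\qquad r(s)=\frac1k\sum_{i=1}^kr_i(s_i).$$

This is a factored MDP in which each variable is its own only parent. The value of $s$ is the average of the values of the $s_i$, so it is found by solving $k$ linear systems.

An input consists of the full transition and reward tables of the components, written as binary rationals, and two states $s,t$. It includes $c_R,c_T$ when these are not fixed. Its length is $N$, and all gap statements refer to sufficiently large $N$.

For an MDP whose whole state space is tabulated, the RL metric can be computed exactly in polynomial time, even with weights in binary [17, corollary 17]. That result is stated for $c_R=1-c_T$, which suffices because $m$ is proportional to $c_R$. We use it only for upper bounds.

# Chapter 3. A Lower Bound for Relative Error

## 3.1 Statement of the Bound

Clustering as in [8] requires deciding whether two states lie within a given small distance. Our first theorem shows that this is hard even with a very large tolerance.

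**Theorem 3.1.1.** *Consider decoupled MDPs with two states $s,t$ that differ in only two components.*

1. *Fix a Lipschitz underlying function $\phi$ and $\varepsilon\in(0,1/4)$. It is PSPACE-hard to distinguish*
$$m^\phi(s,t)\le2^{-N^{1/4}}\qquad\text{from}\qquad m^\phi(s,t)\ge2^{-N^{\varepsilon}}.$$
*In particular this holds for every fixed RL metric.*
2. *Let $c_T$ be given in binary and let $c_R=1-c_T$. It is EXPTIME-complete to distinguish*
$$m(s,t)/c_R\le2^{-N^{1/4}}\qquad\text{from}\qquad m(s,t)/c_R\ge1/N.$$

The proof has three stages. We build an interactive proof whose verifier tests only parities of the prover's messages. We then show that a sum of independent integers can reveal a parity while hiding almost everything else. Finally we let the coupled run act as the prover.

## 3.2 Iterated Formulas

We use three kinds of operators on functions $f:\{0,1\}^n\to\{0,1\}$:

- negation;
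- conjunction with a clause $C$ on at most three distinct variables;
- the quantifier $\forall_i$, where $\forall_if=f|_{x_i=0}\wedge f|_{x_i=1}$.

An *iterated formula* consists of a composition $\Phi=O_1\circ\dots\circ O_q$ of such operators, an integer $T\ge1$ in binary, and a point $x^0\in\{0,1\}^n$. It is *true* if $(\Phi^T\mathbf 1)(x^0)=1$, where $\mathbf 1$ is the constant function. This is a propositional form of Immerman's iterated quantifier blocks [12].

**Lemma 3.2.1.** *Deciding whether an iterated formula is true is PSPACE-hard for $T=1$, and EXPTIME-hard in general.*

*Proof.* Since $\exists_i=\neg\forall_i\neg$, the case $T=1$ includes all quantified 3-CNF formulas.

EXPTIME equals alternating polynomial space [4]. Give an alternating machine a step counter, and make its two players alternate strictly. Acceptance then means that the first player wins a game of the following kind. Positions are strings of a polynomial length $p$, and a polynomial-size circuit recognizes the legal moves. A player who cannot move loses. Every play from the initial position has fewer than $T=2^p$ moves.

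Express "$x\to y$ is a legal move" as $\exists w\,E(x,y,w)$ with $E$ in 3-CNF, and put
$$\Phi f=\exists y\,\exists w\,\big(E(x,y,w)\wedge\exists x\,(x=y\wedge\neg f)\big).$$
This is a composition of polynomially many operators. If $f$ depends only on $x$, then $(\Phi f)(x)$ says that some move leads from $x$ to a position where $f$ is false. By induction, $(\Phi^j\mathbf 1)(x)$ says whether the player to move wins, provided all plays from $x$ have fewer than $j$ moves. Take $j=T$ and evaluate at the initial position. □

## 3.3 Parity Verifiers

**Definition 3.3.1.** A *parity verifier* has finitely many registers with given initial values. *Coin* and *message* registers hold one bit each. A *counter* holds a residue modulo a number given in unary. Coins and counters are called *public*.

The verifier repeats a finite list of instructions forever, and one traversal of the list is a *pass*. The instructions are:

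- **toss** $i$: coin $i$ receives a fair bit.
- **write** $i$: the prover chooses the value of message register $i$.
- **tick**: every counter increases by one.
- **check** $(G,I)$: the *guard* $G$ specifies a set of allowed values for each public register, and $I$ is a set of message registers. The check *fails* if all public registers have allowed values and the registers in $I$ have odd parity.

In an *execution*, each tossed bit is fair conditionally on everything that happened before it. We impose no other restriction, so the prover may use randomness and side information.

**Lemma 3.3.2.** *From an iterated formula one can construct, in polynomial time, a parity verifier with the following properties.*

1. *If the formula is true, the prover has a deterministic strategy under which no check ever fails.*
2. *If it is false, then in every execution some check fails during the first $T$ passes with probability at least $1/2$.*
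3. *Exactly two message registers are initially $1$.*

We adapt Shen's version [15] of Shamir's protocol [14]. That verifier multiplies values supplied by the prover, which ours cannot do. We avoid the multiplication by maintaining claims of the form $v=h(x)u$, where the prover supplies both $u$ and $v$.

*Proof.* Let $\mathbb F$ be the smallest field of order $2^d\ge4Tq(n+1)$. It can be constructed in polynomial time [16]. Represent its elements in a basis over $\mathbb F_2$ that contains $1$. The verifier keeps a point $x\in\mathbb F^n$ in coin registers, initially $x^0$. It keeps $u,v\in\mathbb F$ in message registers, initially $u=v=1$. All other registers start at zero, which gives item 3.

*Forced assignments.* For distinct message registers, the verifier can force $z:=z'\oplus z''$ by writing $z$ and checking $\{z,z',z''\}$ under the trivial guard. Copying and clearing are similar. Let $b$ be a $0/1$ function of one public register. To force $z:=bz'$, write $z$, check $\{z\}$ under the guard $b=0$, and check $\{z,z'\}$ under the guard $b=1$.

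Multiplication in $\mathbb F$ is bilinear over $\mathbb F_2$. Using scratch registers, the verifier can therefore add field elements held in message registers, multiply them by constants or by a coordinate $x_i$, and test them for equality. The prover can always comply with a forced assignment, and a check fails if it does not.

*Polynomials.* Write $\hat f$ for the multilinear extension of a Boolean function $f$. For the three kinds of operator $O$ and a multilinear $h$, define $\tilde Oh$ to be
$$1-h,\qquad \hat C\,h,\qquad h|_{x_i=0}\cdot h|_{x_i=1},$$
respectively. Also let $\Lambda_ih=(1-x_i)\,h|_{x_i=0}+x_i\,h|_{x_i=1}$. Then
$$\widehat{Of}=\Lambda_1\cdots\Lambda_n\tilde O\hat f, \tag{3.1}$$
because both sides are multilinear and agree on $\{0,1\}^n$. Every intermediate polynomial in (3.1) has degree at most two in each variable.

*Subroutines.* Say that *the claim for $h$ holds* if the current registers satisfy $v=h(x)u$. For each operator $\Theta$ of the form $\tilde O$ or $\Lambda_i$, we give a subroutine that turns the claim for $\Theta h$ into the claim for $h$. Its instructions do not depend on $h$.

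- For negation, set $v:=u-v$.
- For conjunction with $C$, set $u:=\hat C(x)u$.
- For $\Lambda_i$, the prover writes the coefficients of a univariate polynomial $g$ of degree at most two. Test $v=(1-x_i)g(0)+x_ig(1)$. Toss all bits of $x_i$, then set $v:=g(x_i)$.
- For $\forall_i$, the prover again writes such a $g$. Test $v=g(1)$. Toss all bits of $x_i$, then set $u:=(1-x_i)u+x_ig(0)$ and $v:=g(x_i)$.

In the first two cases the old and new claims are equivalent. For the last two, let $h_\zeta$ be the value of $h$ at $x$ with coordinate $i$ replaced by $\zeta$. Using the old value of $u$, define
$$g^*(\zeta)=h_\zeta\,u\quad\text{for }\Lambda_i,\qquad g^*(\zeta)=h_\zeta\,\big((1-\zeta)u+\zeta g(0)\big)\quad\text{for }\forall_i.$$
Both have degree at most two, since $h$ is multilinear in the second case. The new claim holds exactly when $g$ and $g^*$ agree at the new $x_i$.

If $g=g^*$, the test is equivalent to the old claim. For $\Lambda_i$ this is immediate. For $\forall_i$, we get $g(0)=h_0u$ and hence $g(1)=h_1g(0)=h_1h_0u$. Moreover, the prover can always arrange $g=g^*$. For $\forall_i$ it writes $g(\zeta)=h_\zeta((1-\zeta)u+\zeta h_0u)$.

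A true claim can thus be kept true without any check failing. If the old claim is false and no check fails before the toss, then $g\ne g^*$. The two polynomials then agree at the new $x_i$ with probability at most $2/|\mathbb F|$.

*A pass.* For $j=1,\dots,q$, run the subroutines for $\Lambda_1,\dots,\Lambda_n,\tilde O_j$ in this order. By (3.1), pass $\tau\le T$ turns the claim for $\widehat{\Phi^{T-\tau+1}\mathbf 1}$ into the claim for $\widehat{\Phi^{T-\tau}\mathbf 1}$.

Use one counter for each of the first $\lceil\log_2T\rceil+1$ primes. Let $\alpha\in\{0,1\}$ indicate that every counter shows the residue of $T$. Multiplication by $\alpha$ can be forced one counter at a time. End the pass with a tick, the test $\alpha(v-u)=0$, and the assignments $u:=u-\alpha u$ and $v:=v-\alpha v$. The product of the primes exceeds $T$, so the first pass that ends with $\alpha=1$ is pass $T$. The test then says $v=u$, which is the claim for $\mathbf 1$.

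If the formula is true, the initial claim holds and the prover survives $T$ passes. From then on $u=v=0$, and the prover survives by always choosing $g=0$.

If the formula is false, so is the initial claim. At most $Tq(n+1)$ field elements are tossed in $T$ passes. The probability that the claim becomes true with no failed check is therefore at most $2Tq(n+1)/|\mathbb F|\le1/2$. In all other outcomes a check fails, at the latest in the final test. □

## 3.4 Hiding a Parity in a Sum

Fix an integer $K\ge2$. For $\sigma\in\{-1,0,1\}$, define a distribution on $\{0,\dots,K\}$ by
$$B_\sigma(y)=2^{-K}\binom Ky\big(1+\sigma(-1)^y\big).$$
It satisfies $E(-1)^y=\sigma$. The even and odd halves $B_{\pm1}$ of the binomial law are a standard example of distinct laws with many equal moments. We need to know how they behave under convolution.

**Lemma 3.4.1.** *For $\sigma\in\{-1,0,1\}^k$, let $Z_\sigma$ be a sum of independent variables with laws $B_{\sigma_1},\dots,B_{\sigma_k}$. Put $\eta=2k2^{-K}$.*

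1. *If $\prod\sigma_i=\prod\sigma_i'$, then $Z_\sigma$ and $Z_{\sigma'}$ are within total variation distance $\eta$.*
2. *Otherwise they differ with probability at least $1/2$ under every coupling.*

*Proof.* Let $p_\pm(\zeta)=(1\pm\zeta)/2$. The generating polynomial of $B_\sigma$ is $p_+^K+\sigma p_-^K$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients. This norm is submultiplicative, with $\|p_\pm\|=1$ and $\|p_+p_-\|=1/2$.

For $a\ge1$ and $\sigma,\tau\in\{-1,0,1\}$, the product $(p_+^{aK}+\sigma p_-^{aK})(p_+^K+\tau p_-^K)$ equals $p_+^{(a+1)K}+\sigma\tau p_-^{(a+1)K}$ plus two cross terms. Each cross term contains the factor $(p_+p_-)^K$ and has norm at most $2^{-K}$. Multiplication by a probability generating polynomial does not increase the norm. By induction,
$$\Big\|\prod_{i}(p_+^K+\sigma_ip_-^K)-p_+^{kK}-\Big(\prod_i\sigma_i\Big)p_-^{kK}\Big\|\le2(k-1)2^{-K}.$$
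Item 1 follows from the triangle inequality, since total variation distance is half the norm of the difference.

For item 2, we have $E(-1)^{Z_\sigma}=\prod\sigma_i$. The two expectations differ by at least $1$, and by at most $2\Pr(Z_\sigma\ne Z_{\sigma'})$. □

## 3.5 The Decoupled MDP

Take the verifier of lemma 3.3.2. After each **toss** $i$, insert a check with guard "coin $i$ is $1$" and $I=\emptyset$. Such a check never fails. Let $D$ be the length of the resulting list and $k$ the number of registers.

We create one component per register. Its state consists of an instruction pointer, a value for that register, and a number $y\in\{0,\dots,K\}$. Its reward is $y/K$. In each step it processes the current instruction as follows, and then advances its pointer.

- A toss or write addressed to its register replaces the value by a fair bit. A tick increments a counter. Otherwise the value is unchanged.
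- At **check** $(G,I)$, the new $y$ has law $B_\sigma$, where $\sigma$ is the component's *sign*. A public register has sign $1$ if its value is allowed by $G$, and $0$ otherwise. A message register in $I$ with value $a$ has sign $(-1)^a$. Other message registers have sign $1$.
- At any other instruction, the new $y$ is $0$.

Each component has its own pointer and reads no other component, so the MDP is decoupled. At a check, the product of all signs is
$$\mathbf 1[G\text{ holds}]\cdot(-1)^{\text{parity of the registers in }I}. \tag{3.2}$$

In the state $t$, all pointers are at the start, all $y$ are zero, and the registers have the verifier's initial values. The state $s$ is the same except that all message registers are zero. Thus $s$ and $t$ differ in two components.

For $T=1$ we also use a *stopped* version. Here each component performs its $D$ instructions once, and at step $D+1$ enters a single absorbing state of reward zero.

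**Lemma 3.5.1.** *The following hold for this MDP, and also for its stopped version when $T=1$.*

1. *If the formula is true, some coupled run from $(s,t)$ has $E|r(X_j)-r(Y_j)|\le\eta$ for every $j$.*
2. *If it is false, every coupled run from $(s,t)$ has*
$$\sum_{j=1}^{TD}E|r(X_j)-r(Y_j)|\ge\frac1{4kK}.$$

*Proof.* A coupled run determines an execution of the verifier. Its public registers are those of $X$. Each message register is the exclusive or of the corresponding registers of $X$ and $Y$. By the definition of a coupled run, every toss is fair given the joint past.

Suppose the formula is true. At a toss, give $X$ and $Y$ the same bit. At a write, let $z$ be the bit chosen by the winning strategy. Give $X$ a fair bit $a$ and give $Y$ the bit $a\oplus z$, which is also fair. The public registers then always agree, and no check of the execution fails. By (3.2), $X$ and $Y$ have equal sign products at every check.

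By lemma 3.4.1, the two sums of the new numbers $y$ can be coupled to agree with probability at least $1-\eta$. Draw the individual numbers from their conditional laws given the sums. The reward is the sum divided by $kK$, so item 1 follows.

Now suppose the formula is false, and fix any coupled run. Let $A_j$ be the event that the $j$th instruction executed is a check at which $X_{j-1}$ and $Y_{j-1}$ have different sign products. With probability at least $1/2$, the execution fails a check at some step $j\le TD$. If the public registers of $X$ and $Y$ agree at that step, then $A_j$ occurs by (3.2). If they disagree, an earlier toss gave different bits, and $A_{j'}$ occurs at the check $j'\le j$ inserted after that toss. Hence $\sum_{j\le TD}\Pr(A_j)\ge1/2$.

The event $A_j$ is determined before step $j$. Given any past in $A_j$, lemma 3.4.1 shows that the two sums differ with probability at least $1/2$. The rewards then differ by at least $1/(kK)$. This gives item 2. □

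It remains to choose $K$.

*Proof of theorem 3.1.1.* The numbers $k$, $D$ and $\log T$, and the moduli of the counters, are polynomial in the length of the formula and independent of $K$. Each transition probability has $O(K)$ bits. So there is a polynomially bounded $n_0\ge2$, independent of $K$, such that
$$k,\ D,\ \log_2(TD)\le n_0\qquad\text{and}\qquad kK^2\le N\le n_0K^3.$$
Take $K=n_0^{\,b}$ for a sufficiently large constant $b$, depending only on $\phi$ and $\varepsilon$. The reduction runs in polynomial time, and $N^{1/4}\le K/2$.

For item 1, use $T=1$ and the stopped MDP. Suppose the formula is true, and put $e_j=E\,m^\phi(X_j,Y_j)$ along the run of lemma 3.5.1. Equations (2.1) and (2.2) give $e_j\le L(\eta+e_{j+1})$. Also $e_{D+1}=0$, since both coordinates are then in the same absorbing state. Therefore
$$m^\phi(s,t)\le(D+1)L^{D+1}\eta\le2^{-K/2}\le2^{-N^{1/4}}.$$
If the formula is false, lemmas 2.1.2, 2.2.1 and 3.5.1 give
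$$m^\phi(s,t)\ge\frac{c^{D+1}}{4kK}\ge2^{-K^\varepsilon}\ge2^{-N^\varepsilon}.$$

For item 2, use the unstopped MDP with horizon $H=TD$. Since $H\ge2$, we have $c_T^H=(1-1/H)^H\ge1/4$. By lemmas 2.2.1 and 3.5.1, a true formula gives
$$m(s,t)/c_R\le H\eta\le2^{-K/2}\le2^{-N^{1/4}},$$
and a false one gives $m(s,t)/c_R\ge1/(16kK)\ge1/N$.

Both hardness statements now follow from lemma 3.2.1. For membership in EXPTIME, tabulate the at most $2^N$ states and compute $m$ on the resulting MDP. □

**Corollary 3.5.2.** *On decoupled MDPs, approximating $m^\phi(s,t)$ within a factor $2^{N^{1/5}}$ is PSPACE-hard for each fixed Lipschitz $\phi$. For the RL metric with weights in binary, there is an $a>0$ such that no deterministic algorithm achieves this factor in time $O(2^{N^a})$.*

*Proof.* In both items of the theorem, the ratio of the two thresholds eventually exceeds $2^{2N^{1/5}}$. For the second statement, the time hierarchy theorem gives a language in EXPTIME that cannot be decided in time $O(2^n)$ on inputs of length $n$. Our reduction from that language has $N\le n^{O(1)}$. □

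For $K\ge2$, each $B_\sigma$ has mean $K/2$. The two states in our construction therefore have exactly the same value for every discount factor, whether the formula is true or false.

# Chapter 4. A Threshold for Additive Error

We now turn to additive error, the notion of accuracy used by the algorithm in [8]. Throughout this chapter $m$ is an RL metric whose weights are part of the input.

## 4.1 An Algorithm

Let $\mu_j(s)$ be the expected reward $j$ steps after starting from $s$. It is computed separately in each component. Replacing rewards by their expectations gives
$$\bar m(s,t)=c_R\sum_{j\ge0}c_T^{\,j}\,|\mu_j(s)-\mu_j(t)|.$$

**Lemma 4.1.1.** *On a decoupled MDP with $k$ components, $\bar m\le m\le\bar m+(2k)^{-1/2}$.*

*Proof.* The lower bound follows from lemma 2.2.1 and Jensen's inequality. For the upper bound, run $X$ and $Y$ independently. Each of $r(X_j)$ and $r(Y_j)$ is an average of $k$ independent variables in $[0,1]$. Their difference therefore has variance at most $1/(2k)$, and
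$$E|r(X_j)-r(Y_j)|\le|\mu_j(s)-\mu_j(t)|+(2k)^{-1/2}.$$
Sum over $j$, using $c_R\sum_j c_T^{\,j}\le1$. □

This estimate makes no use of optimal transport. Nevertheless, its exponent is the best that an efficient algorithm can guarantee unless P = PSPACE.

**Theorem 4.1.2.** *Consider decoupled MDPs with $k$ components and horizon $H$.*

1. *The distance $m(s,t)$ can be computed to within $k^{-1/2}$ in time polynomial in $N$ and $H$.*
2. *For each fixed $\varepsilon>0$, computing it to within $k^{-1/2-\varepsilon}$ is PSPACE-hard. This holds even if $c_R=1-c_T$, $H\le k^\varepsilon$, all components are copies of one chain with at most $k^\varepsilon$ states, and each component makes just one random choice during a run, a fair coin toss.*

For item 1, truncate the series for $\bar m$ after $\lceil H\ln(4k)\rceil$ terms. The tail is at most $1/(4k)$, and $(2k)^{-1/2}+1/(4k)\le k^{-1/2}$.

The rest of the chapter proves item 2. The construction of chapter 3 does not suffice here, because changing the parity of a sum moves the average reward by less than $1/k$. We instead encode each bit in the sign of a fluctuation of a large group of components.

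## 4.2 A Game with Clauses

In a *clause game*, variables $z_1,\dots,z_n\in\{-1,1\}$ are set in order. Some are *random*, meaning fair given everything that happened earlier. The prover chooses the others. Each *clause* forbids one assignment to three distinct variables.

**Lemma 4.2.1.** *It is PSPACE-hard to distinguish the following two kinds of clause game:*

- *winning games, in which a deterministic strategy always satisfies all clauses;*
- *losing games, in which every prover violates some clause with probability at least $1/2$.*

*Proof.* This is a standard form of IP = PSPACE [14], and it follows from lemma 3.3.2 with $T=1$. Introduce one variable for each toss or write in the first pass. The condition that no check fails is computed by a polynomial-size circuit in these variables. Convert the circuit to 3-CNF, and let the prover choose the auxiliary variables last. A short clause $C$ can be replaced by $C\vee w$ and $C\vee\neg w$ for a new prover variable $w$. □

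## 4.3 The Population

Fix a clause game and an odd integer $R$. Create a *group* $i$ for each variable $z_i$, and a second group $i^*$ if $z_i$ is random. Let $J$ be the set of groups, so $|J|\le2n$. Each group has $R$ components, giving $k=|J|R$.

Suppose we are given linear forms
$$\ell_j(\xi,\xi')=\sum_{g\in J}\big(a^0_{jg}\,\xi_g-a^1_{jg}\,\xi_g'\big),\qquad1\le j\le Q,$$
with coefficients in $\{-1,0,1\}$. We call these *unit forms*, and we allow repetitions. Put $H=n+Q$, $c_T=1-1/H$ and $c_R=1/H$.

The state of a component consists of its group $g$, a *side* $e\in\{0,1\}$, a time in $\{0,\dots,H+1\}$, and a *spin* $\sigma\in\{-1,1\}$. The group and side never change. The time increases by one in each step until it reaches $H+1$. In groups $i$ and $i^*$, the spin is replaced by a fair sign when the time becomes $i$, and is otherwise unchanged. At time $n+j$, where $1\le j\le Q$, the reward is
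$$\tfrac12+\tfrac12\,c_T^{\,Q-j}\,a^e_{jg}\,\sigma.$$
At all other times it is $1/2$.

In the states $s$ and $t$, all times are $0$ and all spins are $1$. Every side is $0$ in $s$ and $1$ in $t$. Along a coupled run, let $\xi_g$ and $\xi_g'$ be the sums of the spins drawn by group $g$ in $X$ and $Y$ respectively. These sums are odd, and hence nonzero.

**Lemma 4.3.1.** *Let $C(\xi,\xi')=\sum_{j}|\ell_j(\xi,\xi')|$. With the minimum taken over coupled runs,*
$$m(s,t)=\kappa\,\min E\,C(\xi,\xi'),\qquad\text{where }\kappa=\frac{c_Rc_T^H}{2k}\ge\frac1{8Hk}.$$

*Proof.* The reward difference at time $n+j$ is $c_T^{\,Q-j}\ell_j(\xi,\xi')/(2k)$. At all other times it is zero. Apply lemma 2.2.1. □

## 4.4 A Cost Function

The cost $C$ is necessarily convex, whereas the constraints of the game are not. However, a term depending on $\xi$ alone or on $\xi'$ alone has the same expectation in every coupled run. We use such terms to obtain convexity.

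For $z\in\{-1,1\}^J$, write $z\xi$ for the coordinatewise product. For a random variable $z_i$ of the game, put $\omega_i=\operatorname{sign}(\xi_i\xi_{i^*})$. Call $z$ *valid for $\xi$* if $(z_1,\dots,z_n)$ satisfies every clause and $z_i=\omega_i$ for every random $z_i$. Below, $\xi$ and $\xi'$ always have nonzero coordinates.

**Lemma 4.4.1.** *In polynomial time one can construct a function $\Psi=\sum_{j=1}^{Q_0}\pm|\lambda_j|$, where each $\lambda_j$ is a unit form involving at most three groups, such that*

- *$\Psi(\xi,z\xi)=0$ if $z$ is valid for $\xi$;*
- *$\Psi(\xi,z\xi)\ge2\min_g|\xi_g|$ otherwise.*

*Proof.* We will use the identity
$$|a+b|+|a-b|=|a|+|b|+\big||a|-|b|\big|. \tag{4.1}$$
For each random $z_i$, include the term
$$|\xi_i'-\xi_{i^*}|-\big||\xi_i|-|\xi_{i^*}|\big|.$$
By (4.1) it has the required form. At $\xi'=z\xi$, it equals $0$ if $z_i=\omega_i$, and $2\min(|\xi_i|,|\xi_{i^*}|)$ otherwise.

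For the clauses, define
$$\Gamma(a,b,c)=\sum_{\pm,\pm}|a\pm b\pm c|-2\sum_\pm\big(|a\pm b|+|a\pm c|+|b\pm c|\big)+4\big(|a|+|b|+|c|\big).$$
This function is symmetric and is even in each argument. For $a\ge b\ge c\ge0$, its three parts are $4a+2\max(0,b+c-a)$, $\,-(8a+4b)$ and $4(a+b+c)$. Their total is $4c+2\max(0,b+c-a)$. Hence, for all arguments,
$$4\min(|a|,|b|,|c|)\le\Gamma(a,b,c)\le6\min(|a|,|b|,|c|).$$

For a clause that forbids $(z_h,z_i,z_j)=(\tau_1,\tau_2,\tau_3)$, include the term
$$\Gamma(\xi_h+\tau_1\xi_h',\ \xi_i+\tau_2\xi_i',\ \xi_j+\tau_3\xi_j').$$
Take $\xi'=z\xi$. If $z$ satisfies the clause, one argument is zero and the term vanishes. Otherwise the arguments are $2\xi_h,2\xi_i,2\xi_j$, and the term is at least $8\min_g|\xi_g|$.

Let $\Psi$ be the sum of all these terms, with integer multiples written as repetitions. □

The next lemma removes the negative signs and penalizes any difference between $|\xi_g|$ and $|\xi_g'|$.

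**Lemma 4.4.2.** *In polynomial time one can construct a sum $C$ of absolute values of unit forms, an integer $M$, and a function $W$, with the following property. If $z_g=\operatorname{sign}(\xi_g\xi_g')$ for all $g$, then*
$$C(\xi,\xi')\ \ge\ \Psi(\xi,z\xi)+W(\xi)+M\big(\|\xi\|_1+\|\xi'\|_1\big), \tag{4.2}$$
*with equality when $\xi'=z\xi$. The function $W$ is a sum of polynomially many explicit terms, each depending on at most three coordinates.*

*Proof.* For each $j$, let $\tau$ range over the at most eight sign changes of the groups involved in $\lambda_j$. Put
$$C_1(\xi,\xi')=\Psi(\xi,\xi')+\sum_j\sum_\tau|\lambda_j(\xi,\tau\xi')|,\qquad W(\xi)=\sum_j\sum_\tau|\lambda_j(\xi,\tau\xi)|.$$
Each negative term of $\Psi$ is cancelled by the added term in which $\tau$ changes no sign. Thus $C_1$ is a sum of at most $M=9Q_0$ absolute values of unit forms. In particular, it is $M$-Lipschitz in $\xi'$ for the norm $\|\cdot\|_1$.

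Multiplication by $z$ permutes the sign changes $\tau$, so $C_1(\xi,z\xi)=\Psi(\xi,z\xi)+W(\xi)$. It follows that
$$C_1(\xi,\xi')\ge\Psi(\xi,z\xi)+W(\xi)-M\|\xi'-z\xi\|_1,$$
with equality when $\xi'=z\xi$. Now let
$$C=C_1+M\sum_{g}\big(|\xi_g+\xi_g'|+|\xi_g-\xi_g'|\big).$$
Our choice of $z$ gives $\big||\xi_g|-|\xi_g'|\big|=|\xi_g'-z_g\xi_g|$. By (4.1), the last sum is therefore $\|\xi\|_1+\|\xi'\|_1+\|\xi'-z\xi\|_1$. Adding $M$ times this sum to the preceding inequality proves the lemma. □

## 4.5 The Lower Bound

*Proof of theorem 4.1.2, item 2.* Build the population of section 4.3 with the cost $C$ of lemma 4.4.2. The numbers $Q$ and $H$ are polynomial in the size of the game and do not depend on $R$.

In every coupled run, each of $\xi$ and $\xi'$ has independent coordinates, distributed as sums of $R$ fair signs. So the last two terms of (4.2) always have total expectation
$$\beta=E\,W(\xi)+2M\,E\|\xi\|_1.$$
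Each term involves at most three coordinates. Hence $\beta$ can be computed exactly in time polynomial in $R$ and the size of the game. Since $\Psi(\xi,z\xi)\ge0$, we always have $m(s,t)\ge\kappa\beta$.

*Winning games.* At step $i$, first draw the new spins of $X$. If the prover owns $z_i$, let $z_i$ be its winning choice, and give $Y$ the new spins of $X$ multiplied by $z_i$. These are uniform given the past.

If $z_i$ is random, put $z_i=z_{i^*}=\omega_i$. Give $Y$ the new spins of $X$, in both groups, multiplied by $\omega_i$. Reversing both groups leaves $\omega_i$ unchanged, so this map on spin configurations is an involution. It therefore preserves the uniform law.

We obtain a coupled run in which $\xi'=z\xi$ and $z$ is always valid for $\xi$. By lemmas 4.3.1, 4.4.1 and 4.4.2,
$$m(s,t)=\kappa\beta.$$

*Losing games.* Fix any coupled run and put $z_g=\operatorname{sign}(\xi_g\xi_g')$. Consider the play in which the prover's variables receive the values $z_i$ and the random variables receive the values $\omega_i$. The $i$th value is determined at step $i$, and each $\omega_i$ is fair given the joint past. So this play violates a clause with probability at least $1/2$. When it does, $z$ is not valid for $\xi$, since a valid $z$ would coincide with the play and satisfy all clauses.

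A sum of $R$ fair signs takes any given value with probability at most $R^{-1/2}$. There are at most $2\theta$ odd integers in $(-\theta,\theta)$. With $\theta=\sqrt R/(16n)$, a union bound gives
$$\Pr\big(\min_g|\xi_g|<\theta\big)\le2n\cdot2\theta R^{-1/2}=\tfrac14.$$
Thus $\Psi(\xi,z\xi)\ge2\theta$ with probability at least $1/4$. By (4.2), $E\,C\ge\beta+\sqrt R/(32n)$. Using lemma 4.3.1 and $R\ge k/(2n)$, we conclude that
$$m(s,t)\ \ge\ \kappa\beta+\frac{\sqrt R}{256\,Hnk}\ \ge\ \kappa\beta+\frac1{400\,Hn^{3/2}\sqrt k}.$$

*Choice of $R$.* Take a polynomially bounded odd $R\ge(1000\,Hn^{3/2})^{1/\varepsilon}$. Then $k^\varepsilon\ge1000\,Hn^{3/2}$, so the gap between the two cases exceeds $2k^{-1/2-\varepsilon}$. An estimate with error at most $k^{-1/2-\varepsilon}$, compared with the known number $\kappa\beta$, decides which case holds. By lemma 4.2.1 this is PSPACE-hard.

Finally, $H\le k^\varepsilon$. All components are copies of one chain with at most $8n(H+2)\le k^\varepsilon$ states, and each draws its spin once. □

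**Corollary 4.5.1.** *On decoupled MDPs, $m(s,t)$ can be computed to within $\delta\in(0,1)$ in time $N^{O(1/\delta^2)}H^{O(1)}$. It cannot be computed to within $\delta$ in time polynomial in $N$, $H$ and $1/\delta$ unless* P = PSPACE.

*Proof.* If $k\ge\delta^{-2}$, use item 1 of theorem 4.1.2. Otherwise the MDP has at most $N^{1/\delta^2}$ states and can be tabulated. For the second statement, apply item 2 with $\varepsilon=1/2$ and $\delta=1/k$. □

# Chapter 5. Conclusion

## 5.1 Summary

For one-action MDPs with independent components and averaged rewards, we have established:

- PSPACE-hardness of approximating, within a factor $2^{N^{1/5}}$, each metric of [8] that has a Lipschitz underlying function;
- EXPTIME-completeness of a gap problem for the RL metric with weights in binary, and hence an unconditional lower bound on deterministic time;
- optimality of the exponent in the additive error $k^{-1/2}$, among algorithms polynomial in the input length and the horizon, unless P = PSPACE.

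The lower bounds carry over to any class of factored MDPs that contains the decoupled ones. Unless P = PSPACE, a polynomial-time replacement of the kind sought in [8] must differ from the original metric by an exponentially large factor on some of these models.

## 5.2 Related Work

For tabulated models, bisimilarity distances can be computed in polynomial time. Chen, van Breugel and Worrell [5] proved this for labelled Markov chains, and Suilen and Pérez [17] for the discounted metric on MDPs. Bacci, Bacci, Larsen and Mardare [1] bound the distance between composed MDPs by distances between their components, and use these bounds to speed up computation. Our results limit how accurate any efficiently computed bound of this kind can be.

Hardness is familiar when components interact. Givan, Dean and Greig [10] prove NP-hardness results for minimizing factored MDPs. Laroussinie and Schnoebelen [13] prove EXPTIME-hardness for bisimilarity of synchronized products of transition systems.

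The closest recent work that we know of concerns the causal distance between succinctly described randomized computations [3, 6]. Section 4.4 of [3] also reports related PSPACE-hardness results for Markovian couplings and for robust option prices. The description of a causal coupling of fair bits by exclusive-or offsets, which we use in lemma 3.5.1, appears in [6]. A randomized computation may combine many of its random bits to produce its output. Our lower bounds hold when the only operation across components is the averaging of rewards.

For static product distributions, Taşkesen, Shafieezadeh-Abadeh, Kuhn and Natarajan [18] show that optimal transport is #P-hard at exponentially small additive error. Their hard instances admit pseudo-polynomial approximation, whereas theorem 4.1.2 gives hardness at inverse polynomial error. The total variation distance between product distributions even has a fully polynomial randomized approximation scheme for relative error [7]. Corollary 3.5.2 shows that independence gives no comparable benefit for the bisimulation metrics considered here.

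Arithmetization and degree reduction in lemma 3.3.2 come from [14, 15]. Passing a single claim through the layers of a long computation with little memory follows Goldwasser, Kalai and Rothblum [11]. Boneh et al. [2] verify proofs on secret-shared data through linear queries, followed by a decision that may be nonlinear. We need the decision itself to be linear, which is the purpose of the claims $v=h(x)u$.

## 5.3 Future Work

1. **Fixed discount.** The additive lower bound uses a horizon that grows with $k$. For fixed $c_T$, theorem 3.1.1 gives hardness only at exponentially small distances. We have not determined the best additive error in that case.
2. **The exact order of the additive error.** Theorem 4.1.2 fixes the exponent. It leaves open whether an efficient algorithm can guarantee error $o(k^{-1/2})$.
3. **Small components.** Our components carry clocks, so their number of states grows. It would be interesting to know whether hardness persists for components of bounded size whose parameters may all differ.
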